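# Learning Deep Circuit Representations from Two Noisy Examples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask and contrastive learning have statistical guarantees for rich classes of representations, but these guarantees assume that a non-convex problem can be solved. We give a polynomial-time algorithm for representations computed by Boolean circuits of any depth, under any input distribution. If the tasks are diverse noisy linear functions of the gates, two examples per task suffice. The same algorithm learns from one class label per example, or from unlabeled positive pairs, whenever the gates are bounded linear functions of the class probabilities. We also distill teachers whose embedding linearly represents the gates. If the spectrum of the embedding decays as $k^{-1-\beta}$ with $\beta>0$, the size of the student is polynomial in the depth and independent of both the teacher's width and the number of gates. At $\beta=0$ no such bound is possible.

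## 1 Introduction

Representations are usually learned from weak supervision: many small tasks, one label per example, or pairs of related inputs. The statistical theory of this process covers very general representation classes (Baxter, 2000; Maurer et al., 2016; Tripuraneni et al., 2020; HaoChen et al., 2021). It assumes that empirical risk can be minimized over the class. The efficient algorithms we know of treat linear representations, or shallow networks under restricted input distributions.

For deep circuits, the supervision must say something about the intermediate gates, since otherwise learning is cryptographically hard (Kearns and Valiant, 1994). Existing positive results supply intermediate concepts as separate labels (Rivest and Sloan, 1988; Daniely, 2026). In multitask learning, however, every task may mix all the gates, each input is seen once, and its label may be a single noisy bit. This leads to the following question:

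> *Can a representation computed by a circuit of arbitrary depth be learned in polynomial time, under an arbitrary input distribution, from noisy tasks that are unknown linear mixtures of its gates?*

We show that it can. Our contributions are:

1. We give a layer-wise algorithm that learns from noisy similarities between pairs of inputs (Theorem 4.1). Its output rejects an $\epsilon$ fraction of the distribution. On every other input, each gate is decoded correctly by a linear function.
2. We deduce polynomial-time multitask learning from two examples per task, which is the minimum possible (Corollary 4.2). We also deduce results for class labels and positive pairs (Corollary 4.3).
3. Boix-Adserà (2024) asked whether linear representations allow efficient distillation beyond decision trees. We distill circuits of any size and depth when the teacher's spectrum decays polynomially faster than $1/k$. We prove that this threshold is sharp for bounds that do not depend on the circuit size (Theorems 5.1 and 5.2).

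### 1.1 Related Works

**Multitask and contrastive learning.** Kong et al. (2020) and Tripuraneni et al. (2021) learn linear representations by spectral methods. Our estimator, which multiplies two labels from the same task, follows Kong et al. Collins et al. (2024) analyze two-layer networks on the uniform hypercube, and Ge et al. (2019) learn multi-output two-layer ReLU networks under symmetric inputs. Tosh et al. (2021) and HaoChen et al. (2021) show that minimizers of contrastive objectives are useful representations, leaving aside the cost of finding them.

**Hierarchical supervision.** Rivest and Sloan (1988) learn a circuit that is taught one subconcept at a time, and use abstention to keep errors from spreading. Daniely (2026) learns label hierarchies of polynomial depth from the full, noise-free label vector, and raises the case of one label per example as a direction for future work. His gates are polynomial threshold functions, which we do not cover. On the other hand, we allow noise, and none of our labels needs to be a simple function of the input or of a few other labels.

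**Distillation.** Under linear representability, Boix-Adserà (2024) distills decision trees in polynomial time under the uniform distribution, and in time exponential in the depth under general distributions. Le and Weber (2026) treat a constant number of iterations of a local rule on graphs of fixed size. Boix-Adserà recovers an explicit tree, whereas our student is a different circuit from the hidden one.

**Techniques.** Livni et al. (2013) train networks by alternating polynomial expansion and linear reduction. From Daniely, Schain and Yehudai (2024) we take the extractor $V=\sqrt{\Lambda}U$, built from a positive semidefinite matrix that dominates all outputs, and the fact that domination gives read-outs of bounded norm. Lemma A.3 is a truncated form of this factorization. Restoring a Boolean signal at every gate is due to von Neumann (1956). Removing points that are large after whitening is a standard form of outlier removal (Blum et al., 1998).

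## 2 Notations and Settings

The input space is $\mathcal X=\{\pm1\}^d$, and $\mathcal D$ is an arbitrary distribution on it. For a function $f$ we write $\|f\|^2=\mathbb E_{\mathcal D}f^2$ and $\|f\|_A=\|1_Af\|$. For vectors $\|\cdot\|$ is the Euclidean norm, and for matrices it is the spectral norm.

A *circuit* is a sequence of functions $\mathcal X\to\{\pm1\}$, called nodes. The first $d$ nodes are the input coordinates. Every other node is a *gate*, of the form
$$g=\sum_S c_S\prod_{i\in S}g_i,\qquad \sum_S|c_S|\le W,\tag{1}$$
where $S$ ranges over sets of at most two earlier nodes. We call $W\ge1$ the *weight*. Inputs have depth $0$, and a gate is one deeper than the deepest node it uses (constant gates have depth $1$). Every Boolean gate of fan-in two has the form (1) with $W=2$.

An *embedding* is a map $\varphi:\mathcal X\to\mathbb R^n$ with $\mathbb E\|\varphi\|^2\le1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E\varphi\varphi^\top$, padded with zeros. Note that $\lambda_k\le1/k$ always holds.

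**Definition 2.1.** Let $\tau\ge1$ and $\eta\geq0$. A circuit is *$(\tau,\eta)$-represented* by $\varphi$ if for every gate $g$ there is $w$ with $\|w\|\le\tau$ and $\|g-\langle w,\varphi\rangle\|\le\eta$. We write
$$\zeta_k=\eta+\tau\sqrt{\lambda_{k+1}}.$$

**Definition 2.2.** A *pair oracle* for $\varphi$ returns independent triples $(x,x',z)$, where $x$ and $x'$ each have law $\mathcal D$ and $|z|\le1$, such that for all functions $f,f'$,
$$\mathbb E[z\,f(x)f'(x')]=\big\langle\mathbb E[f\varphi],\mathbb E[f'\varphi]\big\rangle.$$

For instance, $x$ and $x'$ may be independent with $\mathbb E[z\mid x,x']=\langle\varphi(x),\varphi(x')\rangle$. The learner never sees $\varphi$, and the noise in $z$ may depend on the inputs in an unknown way.

A *$\mu$-estimate* of a positive semidefinite matrix $Q$ is a symmetric $R$ with $Q+\mu I\preceq R\preceq Q+4\mu I$. The *whitening* of a vector-valued function $\psi$ is $\bar\psi=R^{-1/2}\psi$, where $R$ is a $\mu$-estimate of $\mathbb E\psi\psi^\top$. Each estimate uses a fresh sample. To *round* a vector is to compute it, by a fixed deterministic rule, up to Euclidean error $\sqrt\mu$. We treat eigendecompositions as exact, since the slack in these definitions absorbs the error of a backward stable routine.

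## 3 Trimmed Polynomial Networks

A first attempt is to list the represented Boolean functions level by level. This list can be exponentially long: a space that contains the indicators of $s$ disjoint sets contains the indicators of all $2^s$ unions. We therefore keep only $k$ features whose span approximately contains the gates found so far. Each layer expands these features polynomially, and then extracts the $k$ directions on which the supervision is strongest.

The main difficulty is depth. Each extraction has an inverse-polynomial statistical error, and each multiplication can double the errors. This limits the plain method to logarithmic depth.

We address this in two steps. First, we expand to degree four, which allows each gate to be computed by a polynomial whose gradient vanishes at Boolean points. Such a polynomial contracts errors, provided that they are small at *every* input. Second, we reject inputs until this proviso holds. Although the gates are unknown, the quadratic identities that they satisfy are nearly vanishing linear functions of the squared features. One whitening test enforces all of these identities together.

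**Algorithm 1: Learning from pairs**

*Parameters:* $k,L,\tau,W,\epsilon,\alpha$. Set
$$r=1+d+k,\qquad \theta=\frac{\epsilon}{2L},\qquad \gamma=\frac{\alpha\theta}{18W\tau r},\qquad \sqrt\mu=\frac{\gamma}{100W\tau^4}.$$
Start from $b_0=0\in\mathbb R^k$ and $A_0=\mathcal X$, and write $h_t(x)=(1,x,b_t(x))$. For $t=1,\dots,L$:

1. **Expand.** Let $\psi=1_{A_{t-1}}h_{t-1}^{\otimes4}$, and let $\bar\psi$ be its whitening.
2. **Extract.** Take a $\mu$-estimate of $B=\mathbb E[z\,\bar\psi(x)\bar\psi(x')^\top]$. Let the diagonal matrix $\Lambda$ hold its top $k$ eigenvalues, and let the rows of $U$ be corresponding orthonormal eigenvectors. Set $V=\sqrt\Lambda U$, and let $b_t$ be $V\bar\psi$, rounded.
3. **Trim.** Let $A'_t=\{x\in A_{t-1}:\|b_t(x)\|^2\le2/\theta\}$ and $\chi=1_{A'_t}h_t^{\otimes2}$. Set $A_t=\{x\in A'_t:\|\bar\chi(x)\|^2\le r^2/\theta\}$.

*Output:* $b=b_L$ and $A=A_L$.

## 4 Efficient and Provable Learning from Pairs

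**Theorem 4.1.** Let $\epsilon,\delta\in(0,1)$ and $0<\alpha\le1/(100W)$, and assume
$$\zeta_k\le\frac{\alpha\epsilon}{72\,W\tau L\,(1+d+k)}.\tag{2}$$
Given a pair oracle for $\varphi$, Algorithm 1 runs in time $\mathrm{poly}(d,k,L,\tau,W,1/\alpha,1/\epsilon,\log(1/\delta))$. The map $b$ and membership in $A$ can be evaluated within the same bound. With probability at least $1-\delta$:

1. $\mathcal D(A)\ge1-\epsilon$.
2. For every gate $g$ of every $(\tau,\eta)$-represented circuit of depth at most $L$ and weight at most $W$, there is $v\in\mathbb R^k$ with $\|v\|\le\tau$ such that
$$|\langle v,b(x)\rangle-g(x)|\le\alpha\qquad\text{for all }x\in A.$$

The proofs for this section are in Appendix A. The bound involves neither $n$ nor the number of gates. Item 2 also covers accepted inputs outside the support of $\mathcal D$, so a shift in the distribution can cause more rejections but no mistakes.

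When $\eta=0$, condition (2) holds if $\Sigma$ has rank at most $k$. It also holds for a polynomially large $k$ if $\lambda_i\le i^{-2-\beta}$ for a constant $\beta>0$.

We now turn to multitask learning. Let $G=(g_1,\dots,g_s)$ be the gates of an unknown circuit of weight $W$. A task is a vector $a\in\mathbb R^s$, drawn from an unknown distribution. Given $a$, its examples $(x,y)$ are independent, with
$$x\sim\mathcal D,\qquad |y|\le1,\qquad \mathbb E[y\mid x,a]=\langle a,G(x)\rangle.$$

**Corollary 4.2.** Assume the task diversity condition $\mathbb E[aa^\top]\succeq\kappa I$. From two examples per task, in time $\mathrm{poly}(d,s,W,1/\kappa,1/\epsilon,\log(1/\delta))$, one can find $b:\mathcal X\to\mathbb R^s$ and a set $A$ such that the following holds with probability $1-\delta$. We have $\mathcal D(A)\ge1-\epsilon$, and for every $a\in\mathbb R^s$ there is $v\in\mathbb R^s$ with
$$|\langle v,b(x)\rangle-\langle a,G(x)\rangle|\le\epsilon\|a\|_1\qquad\text{for all }x\in A.$$

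Thus a new task becomes a linear regression in $s$ variables, just as if the circuit were known. One example per task cannot suffice: if $a$ and $-a$ are equally likely and $y\in\{\pm1\}$, then $y$ is independent of $x$.

**Corollary 4.3.** The conclusion of Theorem 4.1 holds with $k=m$ in each of the following settings.

1. *Noisy labels.* We observe $(x,y)$ with $y\in\mathbb R^m$ and $\|y\|\le1$, and each gate equals $\langle w,\mathbb E[y\mid x]\rangle$ for some $\|w\|\le\tau$. In particular, $y$ may be the indicator vector of one sampled class.
2. *Positive pairs.* We observe only pairs $(x,x')$ that are i.i.d. given a latent class $i\in[m]$, and each gate equals $\sum_iw_i\Pr[i\mid x]$ for some $w$ with $\|w\|_\infty\le\tau/\sqrt m$.

### 4.1 On the proof of Theorem 4.1

We track two errors for each gate: an $L^2$ error $\gamma$ and a uniform error $\alpha$. The degree-four polynomial reduces the $L^2$ error to $O(W\alpha\gamma)$. Extraction adds roughly $\zeta_k$, so the $L^2$ error is again at most $\gamma$, but the uniform bound is lost.

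After trimming, each decoded gate is nearly Boolean and nearly satisfies (1), at every accepted input. An induction along the circuit then recovers the uniform bound $\alpha$. The only quantity that accumulates is the rejected mass, and it grows additively.

## 5 Distillation Beyond the $1/k$ Spectrum

In distillation we are given a teacher, so we can sample $(x,\varphi(x),f(x))$, where $f$ is the teacher's output. The goal is a student whose size does not depend on the width $n$. Errors are now visible during training. This lets us trim in about $k$ dimensions instead of $k^2$.

**Algorithm 2: Distillation**

Set $\theta=\epsilon/L$, $\ \gamma=\frac1{400W}\sqrt{\theta/(k+1)}$ and $\sqrt\mu=\gamma/(10^5W\tau^4)$. Let the rows of $U$ be the top $k$ eigenvectors of a $\mu$-estimate of $\Sigma$, padding $\varphi$ with zeros if $n\le k$. Let $y=(f,U\varphi)$.

Start from $b_0=0\in\mathbb R^{k+1}$ and $A_0=\mathcal X$, and write $h_t=(1,x,b_t)$. For $t=1,\dots,L$:

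1. Let $\psi=1_{A_{t-1}}h_{t-1}^{\otimes4}$, with whitening $\bar\psi=R^{-1/2}\psi$.
2. Find $\hat C$ within $\sqrt\mu$ of $C=\mathbb E[\bar\psi y^\top]$. Let $b_t$ be $\hat C^\top R^{-1/2}h_{t-1}^{\otimes4}$, rounded.
3. Let $\chi=1_{A_{t-1}}(b_t-y)$ and $A_t=\{x\in A_{t-1}:\|\bar\chi(x)\|^2\le(k+1)/\theta\}$.

*Output:* the sign of the first coordinate of $b_L$.

The sets $A_t$ are used only in training, so evaluating the student does not require the teacher.

**Theorem 5.1.** Let $\epsilon,\delta\in(0,1)$ and let $\|\varphi(x)\|\le1$ for all $x$. Let $f$ be a gate of a $(\tau,\eta)$-represented circuit of depth at most $L$ and weight at most $W$. Assume
$$\zeta_k\le\frac{10^{-7}}{W^2\tau^3}\sqrt{\frac{\epsilon}{kL}}.\tag{3}$$
Then Algorithm 2 runs in time $\mathrm{poly}(n,d,k,L,\tau,W,1/\epsilon,\log(1/\delta))$. With probability $1-\delta$ it outputs a Boolean circuit of size $\tilde O(Lk(d+k)^4)$ that differs from $f$ with probability at most $\epsilon$. Here $\tilde O$ hides factors polylogarithmic in $dkL\tau W/\epsilon$.

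In particular, if $\eta=0$ and $\lambda_i\le i^{-1-\beta}$, we may take $k=\lceil(10^{14}W^4\tau^8L/\epsilon)^{1/\beta}\rceil$. The next theorem shows that the exponent $1/\beta$ has the right order, and that the power $k^{-1/2}$ in (3) is optimal.

**Theorem 5.2.** Let $\mathcal D$ be uniform.

1. Fix an encoding of hypotheses, $\beta\in[0,1]$ and $d\ge7$. There are an embedding with $\|\varphi(x)\|\le1$ and $\lambda_i\le i^{-1-\beta}$, and a $(\tau,0)$-represented circuit with
$$W=2,\qquad L=2d+1,\qquad \tau=5\sqrt{d+1}\,2^{\beta d/2},$$
whose output cannot be approximated to error $1/4$ by any hypothesis of at most $2^d/8$ bits.
2. Assume that one-way functions exist. For every constant $\rho>0$ and polynomial $p$, no polynomial-time algorithm achieves the error guarantee of Theorem 5.1 when (3) is replaced by $\zeta_k\le k^{\rho-1/2}/p(d,L,\tau,W,1/\epsilon)$. This holds even for circuits of polynomial size.

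The proofs are in Appendix B. By item 1, for fixed $\beta>0$ the student may need size $\tau^{2/\beta-o(1)}$. For $\beta=0$ it may need size exponential in both $L$ and $\tau^2$.

## 6 Conclusions and Future Work

We showed that circuits of any depth can be learned under any distribution once noisy supervision carries their gates linearly. Two examples per task are enough, and for distillation the spectrum $1/k$ marks a sharp threshold.

Several questions remain. Learning from pairs uses decay faster than $k^{-2}$, and we do not know what happens between the exponents $1$ and $2$. The circuit in Theorem 5.2(1) has exponential size. Hence, without a spectral assumption, it remains open whether one can efficiently find a student of size polynomial in $\tau$ and the number of gates. Finally, we do not cover threshold gates of large fan-in, or general tasks with a sign or softmax link.

## References

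- J. Baxter. A model of inductive bias learning. *JAIR*, 2000.
- A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- E. Boix-Adserà. Towards a theory of model distillation. arXiv:2403.09053, 2024.
- L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari, S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. *ICML*, 2024.
- A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
- A. Daniely, M. Schain, G. Yehudai. RedEx: Beyond fixed representation methods via convex optimization. *ALT*, 2024.
- R. Ge, R. Kuditipudi, Z. Li, X. Wang. Learning two-layer neural networks with symmetric inputs. *ICLR*, 2019.
- O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *JACM*, 1986.
- J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
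- J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, 1994.
- W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.
- T. Le, M. Weber. Towards distillation guarantees under algorithmic alignment for combinatorial optimization. arXiv:2605.20074, 2026.
- R. Livni, S. Shalev-Shwartz, O. Shamir. An algorithm for training polynomial networks. arXiv:1304.7045, 2013.
- A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.
- C. Tosh, A. Krishnamurthy, D. Hsu. Contrastive estimation reveals topic posterior information to linear models. *JMLR*, 2021.
- N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: The importance of task diversity. *NeurIPS*, 2020.
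- N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

## A Proofs from Section 4

### A.1 Three lemmas

**Lemma A.1.** Let $g$ be a gate as in (1), and let $h$ be a feature map whose first coordinate is $1$. For each node $g_i$ used by $g$, let $\hat g_i=\langle v_i,h\rangle$ with $\|v_i\|\le\tau$. Put $e_S=\max_{i\in S}|\hat g_i-g_i|$ and $e_\emptyset=0$. Then, pointwise:

(a) $\big|\sum_Sc_S\prod_{i\in S}\hat g_i-g\big|\le\sum_S|c_S|(2e_S+e_S^2)$.

(b) $|\langle q,h^{\otimes4}\rangle-g|\le11\sum_S|c_S|\max(e_S^2,e_S^4)$, for a fixed vector $q$ with $\|q\|\le3W\tau^4$.

*Proof.* Fix $x$ and $S$, and write $\hat g_i=g_i(1+p_i)$. Denote these numbers by $p_1,p_2$, adding zeros if $|S|<2$. Let $\sigma=p_1+p_2$ and $\omega=(p_1^2+p_2^2)/2$. Then $\prod_{i\in S}\hat g_i=(1+\sigma+p_1p_2)\prod_{i\in S}g_i$, which gives (a).

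For (b), define
$$m_S=\Big(1-\tfrac12\sum_{i\in S}(\hat g_i^2-1)\Big)\prod_{i\in S}\hat g_i.$$
The ratio of $m_S$ to $\prod_{i\in S}g_i$ is
$$(1-\sigma-\omega)(1+\sigma+p_1p_2)=1+(p_1p_2-\omega-\sigma^2)-\sigma(\omega+p_1p_2)-p_1p_2\omega.$$
It differs from $1$ by at most $6e_S^2+4e_S^3+e_S^4\le11\max(e_S^2,e_S^4)$.

As a polynomial in the $\hat g_i$, $m_S$ has degree at most four, and its coefficients have absolute sum at most $3$. Each monomial is a linear function of $h^{\otimes4}$ of norm at most $\tau^4$, where the constant coordinate pads the degree. Hence $\sum_Sc_Sm_S=\langle q,h^{\otimes4}\rangle$ with $\|q\|\le3W\tau^4$. ∎

**Lemma A.2.** Let $\psi:\mathcal X\to\mathbb R^N$ have whitening $\bar\psi$, and let $Jf=\mathbb E[f\bar\psi]$. For all vectors $q$ and functions $f$:

(a) $\|\langle q,\bar\psi\rangle\|\le\|q\|$, $\ \|Jf\|\le\|f\|$, and $\Pr[\|\bar\psi\|^2>N/\theta]\le\theta$.

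(b) $|\langle q,\psi(x)\rangle|\le\|\bar\psi(x)\|\,\big(\|\langle q,\psi\rangle\|+2\sqrt\mu\|q\|\big)$ for every $x$.

(c) $\|f-\langle Jf,\bar\psi\rangle\|\le\|f-\langle q,\psi\rangle\|+4\sqrt\mu\|q\|$.

*Proof.* Let $R$ be the $\mu$-estimate of $Q=\mathbb E\psi\psi^\top$. Then $\mathbb E\bar\psi\bar\psi^\top=R^{-1/2}QR^{-1/2}\preceq I$. So the adjoint $J^*q=\langle q,\bar\psi\rangle$ is a contraction, and hence so is $J$. Also $\mathbb E\|\bar\psi\|^2\le N$, and Markov's inequality completes (a).

For (b), we have $\langle q,\psi\rangle=\langle R^{1/2}q,\bar\psi\rangle$ and $\|R^{1/2}q\|^2\le q^\top Qq+4\mu\|q\|^2$. Now apply Cauchy–Schwarz.

For (c), the operator $I-J^*J$ is a contraction, and
$$(I-J^*J)\langle q,\psi\rangle=\langle R^{-1/2}(R-Q)q,\bar\psi\rangle.$$
By (a), this function has norm at most $\mu^{-1/2}\cdot4\mu\|q\|$. Apply $I-J^*J$ to $f=(f-\langle q,\psi\rangle)+\langle q,\psi\rangle$. ∎

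**Lemma A.3.** In step 2 of Algorithm 1, $B$ is positive semidefinite and $\|V\|_F^2\le1+4k\mu$. For every gate $g$ of a $(\tau,\eta)$-represented circuit there is $v$ with $\|v\|\le\tau$ and
$$\|Jg-V^\top v\|\le\zeta_k+2\tau\sqrt\mu.$$

*Proof.* Let $C=\mathbb E[\bar\psi\varphi^\top]$. By Definition 2.2, $B=CC^\top$. Since $Cw=J\langle w,\varphi\rangle$, Lemma A.2(a) gives $C^\top C\preceq\Sigma$. Therefore the $i$-th eigenvalue of the $\mu$-estimate $R$ of $B$ is at most $\lambda_i+4\mu$. This gives $\|V\|_F^2=\operatorname{tr}\Lambda\le1+4k\mu$.

Take $w$ as in Definition 2.1 and let $v=\Lambda^{-1/2}UCw$. Since $UCC^\top U^\top\preceq URU^\top=\Lambda$, we have $\|v\|\le\tau$. Let $\Pi=I-U^\top U$. Then $Cw-V^\top v=\Pi Cw$, and
$$\|\Pi C\|^2\le\|\Pi R\Pi\|\le\lambda_{k+1}+4\mu.$$
Finally, $\|Jg-Cw\|\le\eta$ by Lemma A.2(a). ∎

### A.2 Proof of Theorem 4.1

**Estimation and running time.** On $A'_t\supseteq A_t$ we have $\|h_t\|^2\le1+d+2/\theta$, and $h_0$ satisfies this bound everywhere. Whitening increases norms by a factor of at most $\mu^{-1/2}$. Thus each of the $3L$ estimated matrices is the mean of a random matrix of order at most $r^4$, whose entries are polynomially bounded uniformly in $t$.

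Condition on the past. By Hoeffding's inequality, polynomially many fresh samples give spectral error at most $\mu/2$ with probability $1-\delta/(3L)$. Symmetrizing and adding $\frac52\mu I$ then gives a $\mu$-estimate. We assume from now on that all estimates succeed. This event does not refer to any circuit.

**Rejected mass.** Since $\mu\le1/(100k)$, Lemmas A.2(a) and A.3 give
$$\mathbb E\|b_t\|^2\le(\|V\|_F+\sqrt\mu)^2\le2.$$
So $\mathcal D(A_{t-1}\setminus A'_t)\le\theta$. By Lemma A.2(a), $\mathcal D(A'_t\setminus A_t)\le\theta$. Summing over $t$ proves item 1.

**The invariant.** Fix a circuit as in item 2. We show by induction on $t$ that every gate $g$ of depth at most $t$ has a decoder $\hat g=\langle v,b_t\rangle$ with $\|v\|\le\tau$ such that
$$\|\hat g-g\|_{A_t}\le\gamma\qquad\text{and}\qquad|\hat g-g|\le\alpha\ \text{ on }A_t.\tag{4}$$
Input nodes are decoded exactly by coordinates of $h_t$. For $t=0$ there is nothing to prove. Assume the claim for $t-1$.

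**The $L^2$ bound.** Let $g$ be a gate of depth at most $t$. Apply Lemma A.1(b) with the decoders of layer $t-1$. On $A_{t-1}$ we have $e_S\le\alpha$, and $\|e_S\|_{A_{t-1}}\le2\gamma$. Hence
$$\|1_{A_{t-1}}g-\langle q,\psi\rangle\|\le22W\alpha\gamma\le0.22\gamma.$$
Since $\bar\psi$ vanishes outside $A_{t-1}$, we have $J(1_{A_{t-1}}g)=Jg$. Lemma A.2(c) gives
$$\|g-\langle Jg,\bar\psi\rangle\|_{A_{t-1}}\le0.22\gamma+12W\tau^4\sqrt\mu.$$
Take $v$ from Lemma A.3 and let $\hat g=\langle v,b_t\rangle$. Rounding changes $\hat g$ by at most $\tau\sqrt\mu$, and (2) says that $\zeta_k\le\gamma/2$. By Lemma A.2(a),
$$\|\hat g-g\|_{A_{t-1}}\le0.22\gamma+\zeta_k+15W\tau^4\sqrt\mu\le0.87\gamma.\tag{5}$$

**The uniform bound.** From here on, all decoders are those of layer $t$. On $A'_t$ every decoding error is at most
$$\tau\sqrt{2/\theta}+1\le M:=3\tau/\sqrt\theta,$$
and $M\ge4$. For a gate $g$ of depth at most $t$, define
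$$P_1=\hat g^2-1,\qquad P_2=\hat g-\sum_Sc_S\prod_{i\in S}\hat g_i.$$
Both are linear functions of $h_t^{\otimes2}$, with coefficient norm at most $2W\tau^2$. On $A'_t$, using Lemma A.1(a) for $P_2$,
$$|P_1|\le2M|\hat g-g|,\qquad |P_2|\le|\hat g-g|+2M\sum_S|c_S|e_S.$$
By (5), $\|P_j\|_{A'_t}\le5WM\gamma$ for $j=1,2$. Apply Lemma A.2(b) to $\chi$. For every $x\in A_t$,
$$|P_j(x)|\le\frac r{\sqrt\theta}\big(5WM\gamma+4W\tau^2\sqrt\mu\big)\le\frac{6WMr\gamma}{\sqrt\theta}=\alpha.$$

Fix $x\in A_t$ and go over the gates of depth at most $t$ in order. Suppose that all nodes used by $g$ are decoded within $\alpha$ at $x$. By the bound on $P_2$ and Lemma A.1(a),
$$|\hat g(x)-g(x)|\le\alpha+W(2\alpha+\alpha^2)<1.$$
So $\hat g(x)$ has the sign of $g(x)$, and $|\hat g(x)+g(x)|\ge1$. Consequently
$$|\hat g(x)-g(x)|=\frac{|P_1(x)|}{|\hat g(x)+g(x)|}\le\alpha.$$
Together with (5) this proves (4), and $t=L$ gives item 2. ∎

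### A.3 Proofs of Corollaries 4.2 and 4.3

For Corollary 4.2, let $\Gamma=\mathbb E[aa^\top]$ and $\varphi=\Gamma^{1/2}G$. Then $\mathbb E\|\varphi\|^2=\mathbb E\langle a,G(x)\rangle^2\le1$. Two examples of one task satisfy
$$\mathbb E[yy'\mid x,x']=G(x)^\top\Gamma G(x'),$$
so $z=yy'$ gives a pair oracle. Since $G=\Gamma^{-1/2}\varphi$, the circuit is $(\tau,0)$-represented with $\tau=\max(1,\kappa^{-1/2})$, and $\zeta_s=0$. Apply Theorem 4.1 with $k=L=s$ and $\alpha=\epsilon/(100W)$. If $v_j$ decodes $g_j$, take $v=\sum_ja_jv_j$.

For Corollary 4.3(1), take $\varphi=\mathbb E[y\mid x]$ and $z=\langle y,y'\rangle$ for two independent examples.

For Corollary 4.3(2), let $p_i>0$ be the probability of class $i$. Take $\varphi_i(x)=\Pr[i\mid x]/\sqrt{mp_i}$ and $z=1/m$. Then $\mathbb E\varphi_i^2\le1/m$ and $\mathbb E[f\varphi_i]=\sqrt{p_i/m}\,\mathbb E[f\mid i]$, which verifies Definition 2.2. A gate has coefficient vector $(w_i\sqrt{mp_i})_i$, of norm at most $\tau$.

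In both cases $\zeta_m=0$. ∎

## B Proofs from Section 5

### B.1 Proof of Theorem 5.1

Assume that all estimates succeed. We bound their cost at the end. Let $\alpha=1/(200W)$ and $\zeta'=\zeta_k+2\tau\sqrt\mu$.

**Reference decoders.** For a gate $g\ne f$ with vector $w$, let $v_g=(0,Uw)$. Let $v_f$ be the first coordinate vector. Define $\tilde g=\langle v_g,y\rangle$, so that $\tilde f=f$. With $\Pi=I-U^\top U$ we have $\|\Pi\Sigma\Pi\|\le\lambda_{k+1}+4\mu$. Hence every gate satisfies
$$\|v_g\|\le\tau,\qquad\|\tilde g-g\|\le\zeta',\qquad|\tilde g-g|\le2\tau.$$
At layer $t$ let $\hat g=\langle v_g,b_t\rangle$. For input nodes let $\hat g=\tilde g=g$. We show by induction that every gate of depth at most $t$ satisfies
$$\|\hat g-\tilde g\|_{A_t}\le\gamma\qquad\text{and}\qquad|\hat g-\tilde g|\le\alpha\ \text{ on }A_t.\tag{6}$$

**The $L^2$ bound.** Let $g$ have depth at most $t$, and apply Lemma A.1(b) with the decoders of layer $t-1$. We have $e_S\le2\max(e',e'')$, where
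$$e'=\max_{i\in S}|\hat g_i-\tilde g_i|,\qquad e''=\max_{i\in S}|\tilde g_i-g_i|.$$
On $A_{t-1}$ we have $e'\le\alpha$ and $e''\le2\tau$, so
$$\max(e_S^2,e_S^4)\le4\alpha e'+128\tau^3e''.$$
Also $\|e'\|_{A_{t-1}}\le2\gamma$ and $\|e''\|\le2\zeta'$. Therefore
$$\|1_{A_{t-1}}\tilde g-\langle q,\psi\rangle\|\le11W(8\alpha\gamma+256\tau^3\zeta')+\zeta'\le0.44\gamma+2817W\tau^3\zeta'.$$
We have $Cv_g=J\tilde g$. Replacing $C$ by $\hat C$ and rounding each add at most $\tau\sqrt\mu$ to the error. By Lemma A.2(c),
$$\|\hat g-\tilde g\|_{A_{t-1}}\le0.44\gamma+2817W\tau^3\zeta_k+5648W\tau^4\sqrt\mu\le\gamma.$$
The last step uses $\zeta_k\le\gamma/(10^4W\tau^3)$, which follows from (3) and $k+1\le2k$.

**The uniform bound.** On $A_{t-1}$ we have $\hat g-\tilde g=\langle v_g,\chi\rangle$. By Lemma A.2(b), on $A_t$,
$$|\hat g-\tilde g|\le\sqrt{\tfrac{k+1}\theta}\,(\gamma+2\tau\sqrt\mu)\le2\gamma\sqrt{\tfrac{k+1}\theta}=\alpha.$$
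This proves (6). Taking $g=f$ shows that the student is correct on $A_L$. By Lemma A.2(a), $\mathcal D(A_L)\ge1-L\theta=1-\epsilon$.

**Running time and size.** Since $\|y\|\le\sqrt2$, we have $\|C\|\le\sqrt2$. For every unit vector $\xi$ it follows that $\|\langle\xi,\chi\rangle\|\le2\sqrt2+2\sqrt\mu\le3$. Lemma A.2(b) then gives
$$\|b_t\|\le\sqrt2+4\sqrt{(k+1)/\theta}\qquad\text{on }A_t.$$
So, as long as the earlier estimates have succeeded, all estimated quantities are polynomially bounded uniformly in $t$. Hoeffding's inequality applies as in Appendix A.2.

The matrix $\hat C^\top R^{-1/2}$ has $O(k(d+k)^4)$ entries and norm at most $2/\sqrt\mu$. Fixed-point arithmetic with $O(\log(2dkL\tau W/\epsilon))$ bits therefore computes $b_t$ within $\sqrt\mu$ on $A_{t-1}$. The proof never uses $b_t$ outside $A_{t-1}$, so overflows there are harmless. This gives the stated size. ∎

### B.2 Proof of Theorem 5.2

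We describe nodes by their $\{0,1\}$ versions $H$, the actual node being $2H-1$. Fix $f:\mathcal X\to\{0,1\}$ and $j\le d$. For a string $u\in\{\pm1\}^i$ with $0\le i\le j$, let $I_u$ indicate that $x$ starts with $u$, and let $F_u=I_uf$. For $\ell\in\{0,1\}$ define
$$\varphi_{u,\ell}(x)=\sqrt{a_{|u|}}\;I_u(x)\,1[f(x)=\ell],\qquad a_i=\frac{2^{-\beta i}}{j+1}.$$
One coordinate is nonzero for each length, so $\|\varphi(x)\|\le1$.

Each $I_u$ and $F_u$ is a linear function of $\varphi$ of norm at most $\sqrt{2/a_j}$, and $I_\emptyset=1$. Their $\pm1$ versions thus have norm at most $5\sqrt{j+1}\,2^{\beta j/2}$. For nonempty $u$, $I_u$ is the AND of a shorter indicator and a literal. For $|u|<j$, $F_u$ is the OR of the two $F_{u'}$ where $u'$ extends $u$ by one bit.

**The spectrum.** The nonzero eigenvalues of $\Sigma$ are those of the operator $\sum_ia_iK_i$ on $L^2(\mathcal D)$. Here $K_i$ is the sum of $1_E\otimes1_E$ over the cells $E=\{I_u=1,\ f=\ell\}$ with $|u|=i$.

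These cells are disjoint and have measure at most $2^{-i}$, so $\|K_i\|\le2^{-i}$. The partitions are nested, so $\sum_{l\le i}a_lK_l$ has rank at most $2^{i+1}$. Hence, for $2^{i+1}<k\le2^{i+2}$,
$$\lambda_k\le\sum_{l>i}a_l2^{-l}\le\frac2{j+1}\Big(\frac2k\Big)^{1+\beta}\le\frac8{j+1}\,k^{-1-\beta}.$$
The final bound also holds for $k\le2$, since $\lambda_1\le2/(j+1)$.

**Item 1.** Take $j=d\ge7$, so that $\lambda_k\le k^{-1-\beta}$. For $|u|=d$, the function $F_u$ is either $I_u$ or $0$. Thus the $I_u$ and $F_u$ form a circuit of fan-in two and depth at most $2d+1$ that computes $F_\emptyset=f$, whatever $f$ is.

By Hoeffding's inequality, a fixed hypothesis has error at most $1/4$ for at most an $e^{-2^d/8}$ fraction of all $f$. There are fewer than $2^{2^d/8+1}$ hypotheses of at most $2^d/8$ bits. The product of these two numbers is less than $1$, so some $f$ is approximated by none of them.

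**Item 2.** If one-way functions exist, then so do pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999). Hence, for some polynomial $s(d)$, NAND circuits of size $s(d)$ cannot be learned to error $1/4$ in polynomial time under the uniform distribution. Let $f$ be computed by such a circuit. Take $\beta=0$, $j=\lceil C_0\log_2d\rceil$ and $k=2^{j+1}$, for a constant $C_0$ chosen below.

For each $|u|=j$ and each wire $H$ of the NAND circuit, add the gate $I_uH$. If $H$ is an input wire, this is an AND. If $H=1-H'H''$, then
$$I_uH=I_u-(I_uH')(I_uH''),$$
which has the form (1) with constant weight. The output wire gives $F_u$, and the ORs above give $f$. The resulting circuit has polynomial size and depth at most $2j+s(d)+1$.

Each added gate differs from the constant $-1$ with probability at most $2^{-j}$. So the circuit is $(\tau,\eta)$-represented with $\tau=5\sqrt{j+1}$ and $\eta=\sqrt{8/k}$. Since $\Sigma$ has rank at most $k$, we get $\zeta_k=\sqrt{8/k}$.

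For large $d$, the value $p(d,L,\tau,W,4)$ is bounded by a power of $d$ that does not depend on $C_0$. So the weakened condition holds with $\epsilon=1/4$ once $C_0$ is large enough. Finally, $\varphi(x)$ has polynomial dimension and is computable from $(x,f(x))$. An algorithm for the weakened condition would therefore learn $f$ from labeled examples in polynomial time, a contradiction. ∎
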